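# Approximate Lifted Counting with Hidden Choices

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference counts an object once for each way of completing its auxiliary choices. Many problems ask instead how many objects have *at least one* completion. We study this projected count, which was recently proposed as an extension of the counting language Cofola. Computing it exactly is #P-hard for a fixed Cofola template. It is #P₁-hard for a fixed two-variable sentence with an order axiom and cardinality constraints.

Our main result is an approximation scheme for all of two-variable logic FO², with hidden unary and binary predicates. It assumes a fixed sentence and fixed non-negative weights. It allows unary evidence, cardinality constraints on unary predicates, and a visible linear order with successor. The scheme is randomized and achieves relative error $\varepsilon$ on $n$ elements in time $n^{O(\log n)}\varepsilon^{-O(1)}$.

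We obtain fully polynomial schemes in three cases: universal order-free sentences with cardinality constraints only on visible unary predicates; sentences with counting quantifiers when only unary predicates and the order are visible; and fixed Cofola templates with unary input whose adjacency patterns on visible sequences have no hidden arguments.

## 1 Introduction

A counting problem often describes its objects through a choice that is not itself to be counted. Two examples show how this happens.

**P1.** A bag holds tokens of several kinds. How many subbags can be shared by two people so that they receive equally many tokens and no kind goes to both?

**P2.** How many directed graphs on $n$ labelled vertices have a *kernel*, that is, an independent set that receives an edge from every other vertex?

In P1 the division of the tokens only certifies that a subbag qualifies. In P2 the kernel plays the same role. An object may have many certificates, and their number varies between objects, so dividing by a common factor does not give the answer.

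Wang, Pu, Zhou, Wang and Kuželka [1] introduced Cofola, a language of dependent choices over sets, bags, lists and groupings. They compile it into weighted first-order model counting (WFOMC). Both formalisms count joint assignments. For P2, the natural sentence is

$$
\forall x\forall y\,\neg\big(K(x)\wedge K(y)\wedge E(x,y)\big)\ \wedge\ \forall x\exists y\,\big(K(x)\vee(K(y)\wedge E(x,y))\big).
$$

Lifted algorithms count its models in polynomial time, but those models are pairs of a graph and a kernel. To answer P2 we must *hide* $K$ and count the distinct values of the *visible* predicate $E$. Wang et al. suggest adding such a projection to their language [1, Section 3.5].

Projection greatly enlarges what two variables can express. With hidden predicates, they define the 3-colourable graphs. With one cardinality constraint, they define the graphs containing a clique of a given size. Even recognizing the objects to be counted is therefore NP-hard. The usual estimator for a union of sets faces exponentially many hidden assignments.

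We show that this union can be compressed. Fix the hidden types of $O(\log n)$ reference elements. The visible relations between another element and these references usually reveal everything about its type that constrains its remaining pairs. The hidden information left over can be guessed by a small automaton. A switching argument shows that the exceptions form a small fraction of the *projected* count, which can be exponentially smaller than the joint count.

We make three contributions. Sentences, weights and templates are fixed throughout, and weights are non-negative.

- **An approximation scheme for projected FO².** We approximate the projected count of every FO² sentence in randomized time $n^{O(\log n)}\varepsilon^{-O(1)}$. Unary evidence, cardinality constraints on unary predicates, and a visible order with successor are allowed (Theorem 2).
- **Polynomial-time fragments.** We give fully polynomial schemes in three cases. The first is universal order-free FO² with cardinality constraints only on visible unary predicates (Theorem 3). The second is two-variable logic with counting when only unary predicates and the order are visible (Proposition 3). The third is Cofola with unary input and no hidden arguments in the adjacency patterns of visible sequences (Theorem 4).
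- **Hardness of exact counting.** Exact counting is #P₁-hard in the second of these fragments and #P-hard in the third (Propositions 1 and 2).

Section 2 collects the tools we use. Section 3 defines projection and proves hardness. Section 4 turns sentences into a combinatorial problem, which Section 5 solves approximately. Section 6 treats the polynomial cases. Sections 7 and 8 discuss earlier work and the remaining limits.

## 2 Preliminaries

### 2.1 Weighted First-Order Model Counting

We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. FO² is first-order logic with two variables, equality, and unary and binary predicates. C² adds the quantifiers $\exists^{\ge k}$.

Each predicate has a weight for its true ground atoms and a weight for its false ones. The weight of an interpretation is the product over all ground atoms. *Unary evidence* is a set of ground unary literals. *Cardinality constraints* are Boolean combinations of linear comparisons between predicate cardinalities. Our running times suppress polynomial factors in their length. The axiom $\mathit{Linear}(L,\mathit{Pred})$ makes $L$ a linear order with successor relation $\mathit{Pred}$. These two predicates have unit weights.

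An *approximation scheme* receives $\varepsilon\in(0,1)$ and returns, with probability at least $3/4$, a value within a factor $1\pm\varepsilon$ of the answer. It is an *FPRAS* if its time is polynomial in the input size and $1/\varepsilon$. The domain size is given in unary.

### 2.2 Counting Words and Unions

We use one major algorithmic result.

**Theorem 1 (Arenas, Croquevielle, Jayaram and Riveros [2]).** *Given a nondeterministic finite automaton $\mathcal A$, a length $k$ and $\delta>0$, one can do the following in randomized time polynomial in $|\mathcal A|$, $k$ and $1/\delta$:*

1. *estimate the number of accepted words of length $k$ within a factor $1\pm\delta$, with probability at least $1-\delta$;*
2. *if there are such words, draw one from a distribution within total variation distance $\delta$ of uniform.*

Call a finite set $F$ *coded with cost $M$* if in time $M$ we can construct an automaton whose accepted words of a given length $k\le M$ are in bijection with $F$. We also require that the bijection, its inverse, and membership in $F$ be computable in time $M$.

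The next lemma is the coverage estimator of Karp, Luby and Madras [3].

**Lemma 1 (Unions).** *Let a family $(F_\alpha)$ be divided into at most $M$ listed classes of known sizes. Suppose that:*

1. *each class has a representative coded with cost $M$;*
2. *in time $M$ we can draw a uniform member of a class and apply a bijection from the representative to that member;*
3. *$\nu(G)=|\{\alpha:G\in F_\alpha\}|$ is at most $M$ and is computable in time $M$.*

*Then $|\bigcup_\alpha F_\alpha|$ has an approximation scheme with time polynomial in $M$ and $1/\varepsilon$.*

*Proof.* Put $J=\sum_\alpha|F_\alpha|$. Emptiness of automata tells us whether $J=0$. Otherwise, for a uniform pair $(\alpha,G)$ with $G\in F_\alpha$, the union has size $J\cdot\mathbb E[1/\nu(G)]$.

Theorem 1 estimates the contribution of each class to $J$ within a factor $1\pm\delta$. It then lets us draw pairs within distance $O(\delta)$ of uniform. Since $1/M\le1/\nu\le1$, it suffices to take $\delta$ a small multiple of $\varepsilon/M$ and to average $O(M^2/\varepsilon^2)$ samples. ∎

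In particular, the lemma applies to an explicit list of coded sets, each forming its own class.

## 3 Projected Counting Semantics

### 3.1 Visible and Hidden Objects

**Definition 1 (Projected count of a sentence).** Divide the predicates of a sentence $\Gamma$ into *visible* and *hidden* ones, and fix non-negative rational weights for the visible predicates. An instance consists of $n$, unary evidence and cardinality constraints. An *answer* is an interpretation of the visible predicates on $[n]$ that extends to a model of $\Gamma$, the evidence and the constraints. The *projected count* is the total weight of the answers. If the order axiom is imposed, $L$ and $\mathit{Pred}$ are visible.

For Cofola we use the syntax and semantics of [1, Appendix A]. A program declares sets and bags (*collections*), tuples and sequences (*lists*), and partitions and compositions (*groupings*). Operations on collections act separately on the multiplicities of each entity. Tuples have constraints on given positions. Sequences have the global patterns `together(A)` and `A < B`, and the adjacency patterns `(A,B)` and `next_to(A,B)`.

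**Definition 2 (Projected count of a template).** A *template* is a Cofola program in which some declared objects are marked visible. Its initializers, choice sizes, tuple indices and right-hand sides are left open. The numbers of parts are fixed. An instance fills in the open data and supplies, in unary, a bound $N$ on the number of entities and on the size of every object in a satisfying structure. An *answer* is the restriction of a satisfying structure to the visible objects. The *projected count* is the number of answers.

**Example 1.** P1 is the following template, with only `X` visible.

```
B = bag(...)
X = choose(B)
Y = choose(X)
Y disjoint (X - Y)
|X| - 2|Y| == 0
```

### 3.2 Hardness of Exact Counting

**Proposition 1.** *Some fixed template using only sets and bags has a #P-hard projected count.*

*Proof.* Take a graph on $[n]$ with at least one edge, and put $a_v=v+2nv^2$. For $u\ne v$, the sum $a_u+a_v$ determines $u+v$ and $u^2+v^2$, and hence $\{u,v\}$.

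Let `V` be the vertex set. Let the bag `W` contain $a_v$ copies of each vertex $v$, and let the bag `F` contain $a_u+a_v$ copies of each edge $uv$. Make only `X` visible in

```
X = choose(V)
Y = choose(W)
Z = choose(F)
Y disjoint (W - Y)
Z disjoint (F - Z)
supp(Y) subset X
|supp(Y)| == 2
|supp(Z)| == 1
|Y| - |Z| == 0
```

Here `Y` consists of all copies of two vertices of `X`, and `Z` consists of all copies of one edge. Their sizes agree exactly when that edge joins those vertices. The projected count is therefore $2^n$ minus the number of independent sets, which is #P-hard to compute [4]. ∎

The class #P₁ is the restriction of #P to inputs $1^k$. It has complete functions [4, 5].

**Proposition 2.** *Some fixed FO² sentence with the order axiom and unit weights has a #P₁-hard projected count. Its only binary predicates are $L$ and $\mathit{Pred}$, and the cardinality constraints concern unary predicates.*

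*Proof.* Let $f$ be #P₁-complete. The Cook–Levin construction identifies the accepting paths on $1^k$ with $m\times m$ tableaux, where $m$ is polynomial in $k$. Write a tableau row by row, with separators, as a word of length $n=m^2$. A word is a tableau exactly when:

1. it lies in a fixed regular language, and its first row has length $m$ and contains $k$ input symbols;
2. it has no forbidden window, where a window consists of three consecutive letters and the three letters $m$ positions later.

Visible unary predicates give the letters. Condition 1 is expressed by a hidden run of a finite automaton and two cardinality constraints. Add a hidden predicate $I$, and require it to be empty or an interval whose endpoints begin the two halves of a forbidden window. All of this is expressible in FO² with successor.

The projected counts under $|I|=0$ and under $|I|=m+1$ differ by $n!\,f(k)$. ∎

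## 4 The Compilation Pipeline

In this section and the next, $\Gamma$ is a fixed FO² sentence. Cardinality constraints concern unary predicates, which may be visible or hidden. Constants depend only on $\Gamma$ and the weights.

### 4.1 Preprocessing

We make four reductions. Each multiplies the projected count by a known positive factor.

*Evidence.* Group the elements by the set of evidence literals they carry. For each of the constantly many groups, add a visible predicate of unit weight that implies those literals. Require these predicates to partition the domain with the given sizes, and drop the evidence. By symmetry, this multiplies the count by a multinomial coefficient.

*Order.* All orders now contribute equally, so we fix the natural order of $[n]$. If there is no order axiom, this order is simply unused.

*Normal form.* Scott's construction [6] gives a sentence

$$
\forall x\forall y\,\varphi\ \wedge\ \bigwedge_{h=1}^r\forall x\exists y\,(x\ne y\wedge\varphi_h)
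$$

with quantifier-free $\varphi,\varphi_h$ and additional unary predicates. Its reducts are exactly the models of $\Gamma$ of size at least two. We hide the new predicates.

*Weights.* Scale the weights to integers. An *element colour* assigns the visible atoms on one element. A *pair colour* assigns the visible atoms, other than order atoms, involving both members of a pair. Replace each colour by as many copies as its weight. Let $\Sigma$ and $C$ be the resulting sets of element and pair colours. If either is empty, the count is zero.

### 4.2 Diagrams and Witnesses

A *diagram* $G$ gives a colour $G(v)\in\Sigma$ to every element and a colour $G(u,v)\in C$ to every pair $u<v$. The pair is *near* if $v=u+1$ and *far* otherwise.

A *type* assigns all atoms on one element consistently with $\varphi(x,x)$. Let $q$ be the number of types. A type *fits* an element colour if they agree on the visible atoms.

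Each element has $r$ *demands*, one for each $\varphi_h$. An *option* for a pair assigns the hidden atoms involving both its members so that $\varphi$ holds in both directions. It *serves* demand $h$ of an endpoint if it makes $\varphi_h$ true from that endpoint. The available options and the demands they serve depend only on the left type, the right type, the colour, and whether the pair is near.

A *witness* for $G$ consists of a typing $\sigma$ of $[n]$ and an option for every pair. The types must fit the colours, the type counts must satisfy the cardinality constraints, and every demand must be served. We must approximate the size of

$$
U=\{G: G\text{ has a witness}\}.
$$

Let $A_{ij}\subseteq C$ be the set of colours for which a far pair with left type $i$ and right type $j$ has an option.

### 4.3 Row Sets

Fix a set $B\subseteq[n]$ with an ordering of its own. The *row* of $b\in B$ consists of $G(b)$ and the colours joining $b$ to earlier members of $B$. The row of $v\notin B$ consists of $G(v)$ and the colours joining $v$ to $B$. It also includes $G(v-1,v)$ if $v-1\in[n]\setminus B$.

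We call far pairs outside $B$ *free*. Every other pair occurs in exactly one row.

**Definition 3 (Row set).** A row set is specified by $B$ and three further items:

- an automaton $\mathcal A$ that reads the rows of $1,\dots,n$;
- a table giving each $v\notin B$ a label $\lambda(v)$, from a set of constant size, as a function of $v$ and its row;
- a set $A(\lambda,\lambda')\subseteq C$ for each pair of labels.

Its members are the diagrams whose rows are accepted and whose free pairs $u<v$ satisfy $G(u,v)\in A(\lambda(u),\lambda(v))$.

**Lemma 2.** *A row set is coded with cost polynomial in $n$, $2^{|B|}$ and $|\mathcal A|$.*

*Proof.* Write down the rows in order. After the row of $v\notin B$, insert the colours of the free pairs $u<v$, sorted first by $\lambda(u)$ and then by $u$. The rows determine the labels, so this encoding is injective and easily inverted. Its length does not depend on the diagram.

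An automaton simulates $\mathcal A$ while storing its position, the last label, and the number of earlier elements with each label. It therefore knows which set $A(\lambda,\lambda')$ must contain each inserted colour. ∎

## 5 Approximate Count Preservation

We now cover almost all of $U$ by quasi-polynomially many row sets contained in $U$.

### 5.1 Reference Blocks

Call a word *full* for a nonempty set $A\subseteq C$ if it uses only letters of $A$ and uses each at least $r+1$ times. Put $\eta=(qn)^{-2}$. Choose $t=O(\log n)$, with $t\ge r+2$, such that

$$
2q\,|C|\,(r+1)(t+1)^r\,(1-1/|C|)^{t-1-r}\le\eta/2 .
$$

Consider tuples of at most $2q$ words, with prescribed lengths between $t-1$ and $t+1$ and prescribed nonempty alphabets contained in $C$. By a union bound, at most a fraction $\eta/2$ of these tuples contain a word that is not full. Hence

$$
\frac{\#\{\text{tuples with a word that is not full}\}}{\#\{\text{tuples of full words}\}}\le\eta. \tag{1}
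$$

Let $S\subseteq[n]$ be a set whose members have been given types. If type $j$ occurs at least $t$ times in $S$, let the *blocks* $P_j$ and $P'_j$ be its first $t$ and last $t$ occurrences. For $v\notin S$, put

$$
\mathrm{Left}(v)=\{j:\max P_j<v\},\qquad \mathrm{Right}(v)=\{j:v<\min P'_j\}.
$$

The *probe* of $v$ consists of its far pairs with $P_j$ for $j\in\mathrm{Left}(v)$ and with $P'_j$ for $j\in\mathrm{Right}(v)$. These blocks are disjoint, and each contributes $t-1$ or $t$ pairs. Probes of different elements are disjoint.

We say that $v$ is *typical for type $i$* if:

- $i\in\mathrm{Left}(v)\cap\mathrm{Right}(v)$;
- its probe colours on $P_j$ are full for $A_{ji}$, for every $j\in\mathrm{Left}(v)$;
- its probe colours on $P'_j$ are full for $A_{ij}$, for every $j\in\mathrm{Right}(v)$.

An element may be typical for several types. The next lemma shows that this ambiguity does not affect the free pairs.

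**Lemma 3.** *Let $u<v$ lie outside $S$. If $u$ is typical for $i$ and $i'$, and $v$ is typical for $j$ and $j'$, then $A_{ij}=A_{i'j'}$.*

*Proof.* We have $j\in\mathrm{Right}(v)\subseteq\mathrm{Right}(u)$. Thus $A_{ij}$ and $A_{i'j}$ both equal the set of probe colours of $u$ on $P'_j$. Similarly, $i'\in\mathrm{Left}(u)\subseteq\mathrm{Left}(v)$. Thus $A_{i'j}$ and $A_{i'j'}$ both equal the set of probe colours of $v$ on $P_{i'}$. ∎

### 5.2 Certificates

**Definition 4 (Certificate).** A certificate $\alpha=(S,B,\tau,p)$ consists of sets $S\subseteq B\subseteq[n]$, a typing $\tau$ of $B$, and an element $p(b,h)\ne b$ for every $b\in B$ and $h\in[r]$. Blocks are formed from $S$ and $\tau$. Let $F_\alpha$ consist of the diagrams having a witness such that:

1. its typing $\sigma$ extends $\tau$;
2. the pair $\{b,p(b,h)\}$ serves demand $h$ of $b$, for all $b\in B$ and $h\in[r]$;
3. every $v\notin B$ is typical for $\sigma(v)$;
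4. every demand of every $v\notin B$ is served by a pair that is not free.

By definition, $F_\alpha\subseteq U$. The number of certificates with $|B|\le\ell$ is at most

$$
K(\ell)=(2qn^{r+1}+1)^\ell .
$$

**Lemma 4.** *$F_\alpha$ is coded with cost polynomial in $n$ and $2^{|B|}$.*

*Proof.* We show that it is a row set. Let $\lambda(v)$ be the set of types for which $v$ is typical, and put

$$
A(\lambda,\lambda')=\bigcap_{i\in\lambda,\ j\in\lambda'}A_{ij}.
$$

By conditions 2 and 4, a free pair $u<v$ only needs to have some option. This means $G(u,v)\in A_{\sigma(u)\sigma(v)}$. By condition 3 and Lemma 3, that set equals $A(\lambda(u),\lambda(v))$ for every permitted $\sigma$.

An automaton checks the remaining conditions. On reading a row, it guesses the element's type and the options of the pairs in that row. It checks that the type fits, along with the parts of conditions 1–3 that concern the row. Its state holds the position, the type counts and the type of the last element.

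If that element lies outside $B$, the state also holds its unserved demands. These must be served by the near pair in the next row. At the end, the automaton checks that no demand remains and tests the cardinality constraints. Lemma 2 now applies. ∎

### 5.3 Covering Almost All Answers

For each $G\in U$, fix a witness with typing $\sigma$. For each element $v$ and demand $h$, fix a *designated* pair $\{v,p(v,h)\}$ that serves it.

Let $S$ contain the first $t$ and last $t$ occurrences of each type, or all occurrences if there are fewer. Then

$$
\sigma(v)\in\mathrm{Left}(v)\cap\mathrm{Right}(v)\qquad\text{for all }v\notin S. \tag{2}
$$

Let $B_0$ consist of $S$ and all $p(s,h)$ with $s\in S$. Its size is at most $\ell_0=2qt(r+1)$.

**Lemma 5 (Rerouting).** *Let $B\supseteq B_0$. Suppose $G'$ agrees with $G$ except possibly on the probes of elements outside $B$. Suppose also that every $v\notin B$ is typical for $\sigma(v)$ in $G'$. Then $G'\in F_\alpha$ for $\alpha=(S,B,\sigma|_B,p|_B)$.*

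*Proof.* Keep $\sigma$, and keep the options of all pairs outside these probes. A pair in such a probe joins $S$ to an element outside $B_0$. It is therefore not designated for its endpoint in $S$. So all designated pairs of members of $B$ survive, and conditions 1–3 hold.

Fix $v\notin B$. Consider a demand of $v$ whose designated pair $\{u,v\}$ is free or lies in the probe of $v$. Suppose $u<v$, the other case being symmetric. Then $\sigma(u)\in\mathrm{Left}(v)$. For a probe pair this holds by definition, and for a free pair it follows from (2).

The colour $c=G(u,v)$ lies in $A_{\sigma(u)\sigma(v)}$. By typicality, $G'$ has at least $r+1$ far pairs of colour $c$ between $P_{\sigma(u)}$ and $v$. Give one of them the old option of $\{u,v\}$. It has the same ordered types and colour, so the option is available and serves the demand.

There are at most $r$ such demands of $v$, so we can use distinct pairs for them. Every remaining probe pair has some option, again by typicality. This gives a witness satisfying condition 4. ∎

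Let $Z(G)$ be the set of elements outside $B_0$ that are not typical for their own type. Taking $G'=G$ and $B=B_0\cup Z(G)$ shows that $G$ has a certificate with $|B|\le\ell_0+|Z(G)|$.

**Lemma 6 (Few exceptions).** *For every integer $m\ge0$,*

$$
|\{G\in U:|Z(G)|>m\}|\le K(\ell_0)\,n^{-m}\,|U|.
$$

*Proof.* Take such a $G$, and put $Z=Z(G)$ and $\beta=(S,B_0,\sigma|_{B_0},p|_{B_0})$. A *repair* of $G$ recolours the probe of every $z\in Z$ so that $z$ becomes typical for $\sigma(z)$. By Lemma 5, every repair $G'$ lies in $F_\beta\subseteq U$. Give $G$ one unit of mass, and divide it equally among the triples $(\beta,Z,G')$ arising from its repairs.

Now fix a triple that receives mass. The certificate $\beta$ determines the positions of the probes. For $z\in Z$, the alphabets $A_{j\sigma(z)}$ and $A_{\sigma(z)j}$ governing its probe are the sets of colours that occur there in $G'$. So these alphabets are determined too.

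Let $f_z$ count the colourings of this probe over these alphabets that are full on every block. Let $a_z$ count the other colourings over the same alphabets. Any diagram sending mass to the triple agrees with $G'$ outside the probes of $Z$, and has one of the $a_z$ colourings at each $z$. There are at most $\prod_z a_z$ such diagrams, and each sends $1/\prod_z f_z$. By (1), the triple receives at most $\eta^{|Z|}$.

Summing over all triples bounds the total mass by

$$
K(\ell_0)\,|U|\sum_{k>m}\binom nk\eta^k\ \le\ K(\ell_0)\,|U|\sum_{k>m}n^{-k}\ \le\ K(\ell_0)\,n^{-m}\,|U|. \qquad∎
$$

**Theorem 2 (Approximation of projected FO² counts).** *Fix an FO² sentence, a choice of hidden predicates, and non-negative rational weights. The sentence may carry one visible order axiom $\mathit{Linear}(L,\mathit{Pred})$. Given $n$, unary evidence, and cardinality constraints on unary predicates, the projected count has an approximation scheme with running time $n^{O(\log n)}\varepsilon^{-O(1)}$.*

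*Proof.* Put $m=\lceil\log_n(2K(\ell_0)/\varepsilon)\rceil$ and

$$
\ell=\ell_0+m=O\big(\log n+\log_n(1/\varepsilon)\big).
$$

By Lemmas 5 and 6, the sets $F_\alpha\subseteq U$ with $|B|\le\ell$ cover at least a fraction $1-\varepsilon/2$ of $U$. Their number is $n^{O(\ell)}=n^{O(\log n)}\varepsilon^{-O(1)}$. By Lemma 4, their costs obey the same bound. Apply Lemma 1 with error $\varepsilon/2$, and undo the factors of Section 4.1. ∎

## 6 Polynomial-Time Fragments

### 6.1 Universal Sentences

The superpolynomial factor in Theorem 2 comes from guessing the *locations* of the references. For universal sentences, we can find the necessary references in the diagram and guess only their types.

Assume that $\Gamma=\forall x\forall y\,\varphi$ with $\varphi$ quantifier-free, that there is no order axiom, and that cardinality constraints concern only visible unary predicates. Then $r=0$, and near pairs behave like far ones.

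For $u<v$, let $G(v,u)$ be $G(u,v)$ with its arguments exchanged and its copy number unchanged. This reversal maps $A_{ij}$ to $A_{ji}$. A diagram lies in $U$ exactly when its colour counts satisfy the constraints and some fitting typing has $G(u,v)\in A_{\sigma(u)\sigma(v)}$ for all $u\ne v$.

**Defects.** We grow two disjoint typed sets $S$ and $X$, with union $B$ and typing $\tau$. A type $j$ is *saturated* if it occurs at least $t$ times in $S$. Those occurrences form its block $P_j$.

The *signature* of $v\notin B$ lists the sets $\{G(v,s):s\in P_j\}$ over all saturated $j$. We say that $v$ *matches* type $i$ if each of these sets equals $A_{ij}$. There are two kinds of *defect*, both outside $B$.

- A singleton $\{v\}$ is a defect unless $v$ matches some saturated type $i$ that fits $G(v)$ and satisfies $G(v,b)\in A_{i\tau(b)}$ for all $b\in B$.
- A pair $\{u,v\}$ is a defect if $u$ and $v$ match some saturated types $i$ and $j$ with $G(u,v)\notin A_{ij}$.

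Order defects lexicographically, writing $\{v\}$ as $(v,0)$ and a pair $u<v$ as $(v,u)$.

**Runs.** A *run* on $G$ starts with $B=\emptyset$ and proceeds in rounds. Each round computes the current defects and moves a nonempty set into $S$. The moved elements receive previously unsaturated types, and no type may exceed $t+1$ occurrences in $S$.

- An *open* round moves the union of all defects and saturates no type.
- A *closing* round moves the union of all defects up to a threshold $(v,u)$ and saturates at least one type. It then moves an arbitrary typed set of further elements into $X$.

At the end, no defect may remain. The typing $\tau$ must fit the colours and satisfy the pair conditions within $B$. The colour counts must satisfy the cardinality constraints.

A diagram with a run lies in $U$: give each $v\notin B$ a type showing that $\{v\}$ is not a defect. Every run has $|S|\le q(t+1)$ and at most $q$ closing rounds.

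The *trace* of a run lists its rounds, thresholds, and the typed sets moved. Let $F_\alpha\subseteq U$ now denote the diagrams having a run with trace $\alpha$. Given $G$, a trace is determined by two items.

- Its *advice* gives the kinds of the rounds, the thresholds, and the string of types assigned to $S$, listed by round and then by element. There are $K_1=n^{O(1)}2^{O(t)}=n^{O(1)}$ possibilities.
- Its *exception data* give $X$, with the type and closing round of each member. There are at most $\binom nkq^{2k}$ possibilities with $|X|=k$.

**Lemma 7.** *All but at most $K_1n^{-m}|U|$ members of $U$ have a run with $|X|\le m$.*

*Proof.* Fix a witness $\sigma$ for each $G\in U$. We construct a run with $\tau=\sigma|_B$, maintaining the invariant that every $v\notin B$ matches $\sigma(v)$.

Under this invariant, an element $v$ with saturated $\sigma(v)$ lies in no defect. The type $\sigma(v)$ shows that $\{v\}$ is not one. If $u$ and $v$ match saturated types $i$ and $j$, their signatures give

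$$
G(u,v)\in A_{\sigma(u)\sigma(v)}=A_{i\sigma(v)}=A_{ij},
$$

so $\{u,v\}$ is not one either.

In each round, move the defects into $S$ in order, with their $\sigma$-types. Stop when they are exhausted or some type becomes saturated. Each defect adds at most two elements, so no type exceeds $t+1$ occurrences.

After a closing round, restore the invariant by moving into $X$ every remaining $z$ that no longer matches $\sigma(z)$. Call the pairs between $z$ and the blocks completed in that round its *probe*. Every round enlarges $S$, so the process ends and gives a run. Let $Z$ be its final set $X$.

A *repair* $G'$ recolours the probe of each $z\in Z$ to be full for $A_{\sigma(z)j}$ on each of its blocks $P_j$. The typing $\sigma$ remains a witness, so $G'\in U$.

We claim that $G'$, the advice and the exception data determine the trace constructed for $G$. Replay the rounds on $G'$, ignoring defects that meet $Z$. The defects moved in the original run avoid $Z$, because their members enter $S$. It thus suffices to show that, at every stage, $G$ and $G'$ have the same defects avoiding $Z$.

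Whether a singleton or pair outside $B\cup Z$ is a defect depends on its own colours and its colours to the current $B$. A recoloured pair has the form $\{z,s\}$, where $s$ entered $S$ before $z$ entered $X$. It could matter only if $z\in B$ and $s\notin B$, which never happens. This proves the claim.

Now distribute mass as in Lemma 6, from each $G$ with $|Z|>m$ to the triples of its advice, its exception data and a repair. Each triple determines the probes and their alphabets. By (1), it receives at most $\eta^{|Z|}$. The total mass is at most

$$
K_1|U|\sum_{k>m}\binom nk(q^2\eta)^k\le K_1n^{-m}|U|. \qquad∎
$$

Given a trace, divide $[n]$ into *zones*. Each element occurring in a threshold is a singleton zone, and the intervening intervals are the other zones. There are at most $4q+1$ zones. Whether a defect is at most a given threshold depends only on the zones of its members.

**Lemma 8.** *For a trace $\alpha$ with final set $B$, the set $F_\alpha$ is coded with cost polynomial in $n$ and $2^{|B|}$.*

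*Proof.* Order $B$ by time of entry. Call a defect *eligible* in a round if the round is open or the defect is at most its threshold. Treat the final check as an open round that moves nothing. Apart from the conditions on $\tau$ and the colour counts, membership in $F_\alpha$ says that in each round:

1. every eligible defect is contained in the set moved into $S$;
2. every element moved into $S$ lies in an eligible defect.

Label each $v\notin B$ by its zone and final signature. Its earlier signatures are restrictions of the final one. For a free pair, condition 1 therefore restricts its colour to a set determined by the two labels. Free pairs play no role in condition 2.

The automaton begins by guessing the signature of each $b\in B$ at the start of the round in which it enters. There are $2^{O(|B|)}$ possibilities, and each signature is verified on the row of $b$.

From the row of an element $w$, the automaton can determine every round in which $\{w\}$ is a defect. It can do the same for each pair in that row, using the guessed signatures or the preceding label. It checks condition 1 and keeps one flag per member of $S$ for condition 2. It also checks $\tau$ and counts element colours. Lemma 2 completes the proof. ∎

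**Theorem 3 (Universal sentences).** *Fix a sentence $\forall x\forall y\,\varphi$ with $\varphi$ quantifier-free and no order axiom. Fix its hidden predicates and non-negative rational weights. With unary evidence and cardinality constraints on visible unary predicates, its projected count has an FPRAS.*

*Proof.* Put $m=\lceil\log_n(2K_1/\varepsilon)\rceil$, so that $n^{O(m)}$ is polynomial in $n$ and $1/\varepsilon$. By Lemma 7, the traces with $|X|\le m$ cover at least a fraction $1-\varepsilon/2$ of $U$. We verify the hypotheses of Lemma 1 for these traces.

Group the traces by their round kinds, thresholds, exception data, and the number of members of $S$ with each round, type and zone. There are at most $n^{O(m+1)}2^{O(t)}$ classes.

Each class is an orbit under the permutations that preserve the zones and fix $X$ pointwise. Its size is a product of multinomial coefficients. Such a permutation $\pi$ preserves defects and eligibility, so it maps $F_\alpha$ bijectively to $F_{\pi\alpha}$. A random permutation therefore supplies the second hypothesis. Lemma 8 supplies the first, since $|B|=O(\log n+m)$.

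Finally, we can list all these traces of runs on a given $G$ by trying every advice and all exception data with $|X|\le m$. Thus $\nu(G)$ is polynomially bounded and computable in polynomial time. Apply Lemma 1 with error $\varepsilon/2$. ∎

The theorem covers the labelled graphs admitting any fixed matrix partition, with lists given by evidence. Examples include split graphs, $k$-colourable graphs, and graphs homomorphic to a fixed graph.

### 6.2 Counting Quantifiers with Unary Answers

**Proposition 3.** *Fix a C² sentence and non-negative rational weights. Suppose that its visible predicates are unary, apart from an optional order axiom. With unary evidence and cardinality constraints on any predicates, its projected count has an FPRAS.*

*Proof.* Treat evidence, order and weights as in Section 4.1. An answer is then a word in $\Sigma^n$. Name the quantified subformulas by hidden unary predicates. The sentence becomes a condition on types together with definitions

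$$
\forall x\,\big(P(x)\leftrightarrow\exists^{\ge k}y\,\psi(x,y)\big),
$$

where each $\psi$ is quantifier-free.

The *status* of an element consists of its type and, for each definition, the number of suitable $y$ seen so far, capped at $k$. An automaton stores the status of the last element, the number of earlier elements with each status, and the predicate cardinalities.

On reading a colour, it guesses a fitting type and the binary atoms joining the new element to the last one. For each status, it also guesses how many earlier elements receive each assignment of binary atoms with the new element. These numbers determine all updates, and every such guess can be realized.

At the end it checks the definitions and constraints. The automaton has polynomial size, so Theorem 1 applies. ∎

### 6.3 Cofola Templates

The next result allows arbitrary bag multiplicities and any fixed number of interacting sequences.

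**Theorem 4 (Projected Cofola counts).** *Fix a template in which every argument of an adjacency pattern on a visible sequence is an entity, an initialized set or a visible set. Its projected count has an FPRAS, with the size bound $N$ given in unary.*

*Proof.* Expand abbreviations so that every list arranges a whole collection. Replace each partition by a composition whose parts have lexicographically nondecreasing multiplicity vectors. Each partition has exactly one such representative. Expand part-wise constraints into conjunctions. Make the sources of visible lists and the parts of visible groupings visible. None of these steps changes the count.

The *kind* of an entity records which collections contain it and which entity named in a constraint it is, if any. Its *visible kind* forgets the collections that are neither visible nor initialized. There are constantly many kinds. The value of `dedup_count` depends only on the numbers of entities of each kind. Every other atom concerning a list depends only on the list's word of kinds.

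A *cut* $\gamma$ specifies, for each visible list, its length and a bounded number of marked positions. The marked positions and the gaps around them are its *segments*. A structure *respects* $\gamma$ if the lengths agree and the marks include:

- every tuple index that is mentioned in a constraint and is in range;
- the first and last occurrences, if any, of each argument of a global pattern on that list.

With a bound on the marks depending only on the template, every structure respects one of $N^{O(1)}$ cuts. Whether it respects a cut with the right lengths depends only on the kinds present in each segment. When it does, the same information decides all positional constraints and global patterns on visible lists.

Let $F_\gamma$ be the set of answers that extend to a satisfying structure respecting $\gamma$. We encode an answer in two stages.

First write the word of visible kinds of each visible list. Then, for each entity in turn, write its visible multiplicities and its number $k$ of occurrences in each segment. Suppose earlier entities of the same visible kind have $k'$ occurrences in that segment. Append an $N$-bit integer below $\binom{k+k'}k$ that specifies how the two groups are interleaved. This encoding is injective, has fixed length, and is easily inverted.

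An automaton reads the first stage and computes all adjacency counts on visible sequences. The hypothesis ensures that visible kinds suffice for this. It also records the number of occurrences of each visible kind in each segment.

In the second stage, it guesses the hidden multiplicities of each entity and checks the entity-wise operations. It compares each interleaving index with its binomial bound, bit by bit. It maintains the collection sizes, the multiplicities of named entities, and counts by kind for entities, lists and segments. Finitely many flags record containment, disjointness, equality and lexicographic order.

Finally, it checks that the segment counts agree between the two stages. For each hidden list, it guesses a word of kinds with the required counts, using transitions that read no input. Every such word is realized by an arrangement, and the atoms on that list can be evaluated as the word is guessed. The automaton accepts if $\gamma$ is respected and all declarations and constraints hold.

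It uses constantly many counters, each polynomially bounded in $N$, and accepts exactly the codes of $F_\gamma$. Lemma 1 approximates the union over all cuts. ∎

## 7 Related Work

### 7.1 Lifted and Projected Model Counting

Exact WFOMC takes polynomial time for fixed FO² and C² sentences, with cardinality constraints and one linear order [5, 7, 8]. Cofola builds on these algorithms [1]. They count full models and do not correct for a varying number of hidden extensions. Unlabelled first-order counting [9] identifies models under a different equivalence, isomorphism.

Projected counting is well established for propositional formulas [10]. In descriptive complexity, Saluja, Subrahmanyam and Thakur [11] obtain approximation schemes for existential first-order conditions, whose witnesses range over a set of polynomial size. Our witnesses are whole relations. To our knowledge, no subexponential scheme was known for projected counts of arbitrary FO² sentences.

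### 7.2 Random Structures with Hidden Partitions

Particular classes covered here have been studied in depth. Dyer and Frieze [12] colour random $k$-colourable graphs in polynomial expected time, and Prömel and Steger [13] describe their structure. The general class behaves less regularly: Le Bars [14] used variants of the kernel property to show that existential second-order logic with a two-variable first-order part has no zero–one law. Theorems 2 and 3 need neither a limiting probability nor an essentially unique witness.

### 7.3 Automata and Reference Sets

Our estimates rest on the automaton algorithm of [2] and the union estimator of [3]. Recent work extends automaton counting to symbolic alphabets [15]. The direct automaton for our problem remembers the type of every element and has exponential size. Lemmas 3–7 supply the compression that makes these tools applicable.

Several ingredients have precedents. Guessing the classes of a small sample is the exhaustive sampling method for dense problems [16]. The sets $S\subseteq B_0$ and the redirection of demands follow the kings-and-court construction [6]. First and last occurrences of types are standard in two-variable logic on words [17]. Proposition 3 is close to the counter automata of Charatonik and Witkowski [18]. Proposition 2 uses the classical device of guessing an error in a computation [19].

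## 8 Conclusion

Hiding auxiliary choices makes exact lifted counting hard. Nevertheless, every fixed FO² sentence with fixed non-negative weights has a quasi-polynomial approximation scheme for its projected count. This remains true with unary evidence, unary cardinality constraints and a visible order. The fragments of Section 6 have fully polynomial schemes.

We have not obtained polynomial time for all of FO², and we have no lower bound that excludes it. The obstacle is a hidden set of logarithmic size, such as a kernel, whose location need not be revealed by any defect.

Our switching argument also needs each permitted pair colour to have probability bounded away from zero. It therefore does not cover weights supplied with the input. Nor does it cover counting quantifiers or binary cardinality constraints when general binary predicates are visible. For Cofola, Theorem 4 leaves out hidden arguments in adjacency patterns on visible sequences. These extensions can express constraint satisfaction on sparse graphs, and their approximability remains open.

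## References

1. Y. Wang, J. Pu, Y. Zhou, Y. Wang, O. Kuželka. Solving combinatorial counting problems with weighted first-order model counting. arXiv:2605.24845, 2026.
2. M. Arenas, L. A. Croquevielle, R. Jayaram, C. Riveros. #NFA admits an FPRAS: efficient enumeration, counting, and uniform generation for logspace classes. *J. ACM* 68(6), 2021.
3. R. M. Karp, M. Luby, N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms* 10, 1989.
4. L. G. Valiant. The complexity of enumeration and reliability problems. *SIAM J. Comput.* 8, 1979.
5. P. Beame, G. Van den Broeck, E. Gribkoff, D. Suciu. Symmetric weighted first-order model counting. *PODS*, 2015.
6. E. Grädel, P. G. Kolaitis, M. Y. Vardi. On the decision problem for two-variable first-order logic. *Bull. Symbolic Logic* 3, 1997.
7. O. Kuželka. Weighted first-order model counting in the two-variable fragment with counting quantifiers. *J. Artif. Intell. Res.* 70, 2021.
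8. J. Tóth, Q. Kuang, K. Zou, V. Kůla, Y. Wang, Y. Wang, O. Kuželka. Weighted first-order model counting over ordered domains. arXiv:2608.10877, 2026.
9. O. Kuželka. Unary functions, automorphisms, and unlabeled first-order model counting. arXiv:2608.30580, 2026.
10. R. A. Aziz, G. Chu, C. Muise, P. J. Stuckey. #∃SAT: projected model counting. *SAT*, 2015.
11. S. Saluja, K. V. Subrahmanyam, M. N. Thakur. Descriptive complexity of #P functions. *J. Comput. Syst. Sci.* 50, 1995.
12. M. E. Dyer, A. M. Frieze. The solution of some random NP-hard problems in polynomial expected time. *J. Algorithms* 10, 1989.
13. H. J. Prömel, A. Steger. Random ℓ-colorable graphs. *Random Struct. Algorithms* 6, 1995.
14. J.-M. Le Bars. Fragments of existential second-order logic without 0-1 laws. *LICS*, 1998.
15. K. S. Meel, U. Mathur, A. de Colnet. Approximate counting for symbolic automata. arXiv:2611.37245, 2026.
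16. S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. *J. Comput. Syst. Sci.* 58, 1999.
17. K. Etessami, M. Y. Vardi, T. Wilke. First-order logic with two variables and unary temporal logic. *Inf. Comput.* 179, 2002.
18. W. Charatonik, P. Witkowski. Two-variable logic with counting and a linear order. *Log. Methods Comput. Sci.* 12(2), 2016.
19. B. S. Baker, R. V. Book. Reversal-bounded multipushdown machines. *J. Comput. Syst. Sci.* 8, 1974.
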